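\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\letrec}[2]{(\mathtt{letrec}~#1~\mathtt{in}~#2)}
\newcommand{\fr}{\mathrel{\#}}
\newcommand{\act}{{\cdot}}
\newcommand{\FA}{\mathit{FA}}
\newcommand{\FIX}{\mathit{FIX}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\alg}{\textnormal{\textsc{LetrecGuess}}}

\title{Nominal Unification with Recursive Let\\ via Short Derivations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schmidt-Schau{\ss}, Kutsia, Levy, Villaret and Kutz proved that nominal unification of
higher-order expressions with recursive let is NP-complete, and that it has a sound and complete
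nondeterministic polynomial-time algorithm. Its unifiers consist of a compressed substitution,
freshness constraints and fixpoint equations. We give a short proof of this theorem, for the same
language and the same notion of unifier, using a different algorithm: guess a solved form together
with a derivation of the input from it, and check the derivation. One pass over the subexpressions
of the input shows that derivations of polynomial length suffice. The proof needs no termination
measure and no algorithm for permutation groups.
\end{abstract}

\noindent\textbf{Keywords:} Nominal unification, recursive let, fixpoint equations, NP-completeness

\section{Introduction}

Unification asks for values of variables under which given expressions become equal \cite{BS01}.
In nominal unification \cite{UPG04} the expressions contain binders, equality is
$\alpha$-equivalence, and renamings are written as permutations of names. If abstraction is the
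only binder, the problem can be solved in polynomial time \cite{CF08,LV10}.

Reasoning about functional programs also requires a recursive let, whose bindings are mutually
recursive and unordered. Schmidt-Schau{\ss} et al.\ \cite{SKLV16,SKLVK22} showed that with this
construct nominal unification becomes NP-complete. The difficult half is the upper bound. Their
algorithm flattens the input and transforms it by prioritized rules. These rules can create
exponentially many fixpoint equations $X\doteq\pi\act X$, so redundant ones are deleted with the
polynomial-time membership test for permutation groups \cite{FHL80}. A lexicographic measure bounds
the length of a run, and failure rules recognize the unsolvable states.

Our algorithm \alg{} does not transform the input. It guesses a solved form and a derivation of the
input from that solved form, by rules that express basic properties of $\alpha$-equivalence.
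Soundness and the time bound are then immediate. What remains is to show that every solution
satisfies a solved form from which the input has a \emph{short} derivation. We read both off the
solution. This removes the flattening, the rule priorities, the failure rules and the termination
measure. In place of the membership algorithm we use a pigeonhole lemma, proved below in four lines.

\medskip
\emph{Related Work:}
The problem, the notion of unifier and the observation that fixpoint equations are governed by
groups come from \cite{SKLV16,SKLVK22}. We know of no other proof of their upper bound.
Fixpoint equations also arise in nominal unification with commutative symbols \cite{ACFN17,AFN20}.

The closest precedent for our method is the proof by Murawski, Ramsay and Tzevelekos
\cite[Sec.~6]{MRT15} that bisimilarity for a class of register automata is in NP. They guess a
generating system for a bisimulation, built from class representatives, links to the
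representatives and generators of groups, and they verify it by group membership tests.
Fujinami \cite{Fuj26} extends such systems to strong nominal automata. Our sets $B_t$ in
Section~\ref{sec:properties} have the same shape.

Describing a unifier by an equivalence relation on subterms, with non-variable representatives
where possible, is classical \cite{PW78,BS01}. So is confining equational reasoning to the subterms
of the input \cite{NO80}; slotted e-graphs \cite{Sch25} identify subterms up to renaming.
Lemma~\ref{lem:cube} is the cube-doubling argument of Babai and Szemer\'edi \cite{BS84}.
The hardness proof is a trimmed version of the one in \cite{SKLVK22}. Our contribution is to combine
these ideas into a proof for letrec unification.

\medskip
\emph{Results:}
On an input with $S$ symbols, \alg{} runs in nondeterministic polynomial time, uses
$O(S^3\log S)$ rule applications, and outputs a unifier of $O(S^3\log^2 S)$ bits. Hence it has at
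most $2^{O(S^3\log^2S)}$ different outputs (Theorem~\ref{thm:time}). These figures are within the
bounds stated in \cite[Sec.~5]{SKLVK22} for the algorithm given there. \alg{} is sound and complete
(Theorem~\ref{thm:complete}). Nominal letrec unification and matching are NP-complete
(Theorems~\ref{thm:np} and~\ref{thm:match}).

\medskip
\emph{Structure of the paper.}
Section~\ref{sec:intuitions} explains the idea. Section~\ref{sec:ground} introduces ground
expressions and proves the lemma on groups. The algorithm is defined in Section~\ref{sec:algorithm}
and analysed in Section~\ref{sec:main}. Section~\ref{sec:matching} treats matching, and
Section~\ref{sec:conclusion} concludes.

\section{Some intuitions}\label{sec:intuitions}

Since bindings are unordered, a permutation can move free names of an expression and still preserve
it up to $\alpha$-equivalence. The swapping $(a~b)$ does this to $\letrec{c_1.a;\,c_2.b}{c_0}$.
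Therefore fixpoint equations cannot in general be traded for freshness constraints. They also
multiply when pushed into subexpressions, as observed in \cite{SKLVK22}. Given
$X\doteq(f~Y~\gamma\act Y)$, the equation $X\doteq\pi\act X$ amounts to the two equations
$Y\doteq\pi\act Y$ and $Y\doteq\gamma^{-1}\pi\gamma\act Y$. After $n$ such steps there may be
$2^n$ equations.

We argue in the opposite direction, from small expressions to large ones, with a solution in hand.
The permutations of the input names that preserve the value of $Y$ form a group. A few of its
elements suffice to write every element as a short product. Once the equations for these few have
been derived, \emph{every} true fixpoint equation for $Y$ is cheap to derive. In particular we get
those needed for the few chosen equations of $X$. The costs of the levels therefore add up instead
of multiplying.

\section{The ground language of expressions}\label{sec:ground}

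\subsection{Preliminaries}

We use the language of \cite{SKLVK22}. There are infinitely many \emph{atoms} $a,b,\dots$, and a
signature of function symbols $f$ with fixed arities. Ground expressions are given by
\[
e ::= a \mid (f~e_1\dots e_n) \mid \lambda a.e_1 \mid \letrec{a_1.e_1;\dots;a_n.e_n}{e_0},
\]
where $a_1,\dots,a_n$ are distinct. Expressions of these four forms are called \emph{rigid}; a fifth
form is added in Section~\ref{sec:algorithm}. The $e_i$ are the \emph{arguments} of the expression.
The atom $a$ of an abstraction and the atoms $a_i$ of a letrec are its \emph{binders}, and their
scope consists of all the arguments. We write $\FA(e)$ for the set of free atoms of $e$.

A \emph{permutation} $\pi$ is a bijection on atoms for which $\dom(\pi)=\{a\mid\pi(a)\ne a\}$ is
finite. The expression $\pi\act e$ results from applying $\pi$ to all atoms of $e$, binders included.

By $\sim$ we denote $\alpha$-equivalence, the congruence generated by renaming bound atoms without
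capture and reordering the bindings of a letrec. If $s\sim t$, then $\pi\act s\sim\pi\act t$,
$\FA(s)=\FA(t)$, and the syntax trees of $s$ and $t$ have equally many nodes. Moreover
$\FA(\pi\act t)=\pi(\FA(t))$.

A \emph{constraint} is an equation $s\doteq t$ or a freshness constraint $a\fr t$. A ground
constraint is \emph{valid} if $s\sim t$ or $a\notin\FA(t)$, respectively. The valid constraints are
exactly those derivable by the \emph{structural rules} of Fig.~\ref{fig:structural}. This is the
usual syntax-directed description of $\sim$, and it serves as the definition in
\cite[Sec.~3]{SKLVK22}. We have only written out the reordering $\tau$ and the meaning of freshness.

\begin{figure}[ht]
\small
\begin{gather*}
(1)~\frac{}{a\doteq a}\qquad
(2)~\frac{s_1\doteq t_1\quad\cdots\quad s_n\doteq t_n}{(f~s_1\dots s_n)\doteq(f~t_1\dots t_n)}\\[2mm]
(3)~\frac{s\doteq t}{\lambda a.s\doteq\lambda a.t}\qquad
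(4)~\frac{s\doteq(a~b)\act t\qquad a\fr t}{\lambda a.s\doteq\lambda b.t}~~\text{if }a\neq b\\[2mm]
(5)~\frac{s_i\doteq\pi\act t_{\tau(i)}~~(0\le i\le n)\qquad
          a\fr t_i~~(0\le i\le n,~a\in\{a_1,\dots,a_n\}\setminus\{b_1,\dots,b_n\})}
         {\letrec{a_1.s_1;\dots;a_n.s_n}{s_0}\doteq\letrec{b_1.t_1;\dots;b_n.t_n}{t_0}}\\
\text{if $\tau$ permutes $\{0,\dots,n\}$, $\tau(0)=0$, $\pi(b_{\tau(i)})=a_i$ for $i\ge1$,}\\
\text{and $\dom(\pi)\subseteq\{a_1,\dots,a_n,b_1,\dots,b_n\}$}\\[2mm]
(6)~\frac{}{a\fr t}~~\text{if $a$ is a binder at the root of $t$}\qquad
(7)~\frac{a\fr t'~~\text{for all arguments $t'$ of $t$}}{a\fr t}~~\text{if $t$ is rigid, $t\ne a$}
\end{gather*}
\caption{Structural rules}\label{fig:structural}
\end{figure}

\subsection{Permutation groups}

We need one fact about groups. It is a statement of existence, and the set $K$ will never have to
be computed. Logarithms are to base $2$.

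\begin{lemma}[cf.\ \cite{BS84}]\label{lem:cube}
Every finite group $G$ has a subset $K$ with $|K|\le\log|G|$ such that each element of $G$ is a
product of at most $2\log|G|$ elements of $K\cup K^{-1}$.
\end{lemma}
\begin{proof}
Take a longest sequence $g_1,\dots,g_k$ in $G$, possibly empty, for which the set
$C=\{g_1^{\epsilon_1}\cdots g_k^{\epsilon_k}\mid\epsilon_i\in\{0,1\}\}$ has $2^k$ elements.
Then $k\le\log|G|$. For any $g\in G$ the sets $C$ and $Cg$ intersect, since otherwise $g$ could be
appended to the sequence. Hence $g=c^{-1}c'$ with $c,c'\in C$. Put $K=\{g_1,\dots,g_k\}$.
\end{proof}

\section{A nominal letrec unification algorithm}\label{sec:algorithm}

\subsection{Preparations}

We add \emph{suspensions} $\pi\act X$ to the grammar, where $X$ is a variable, and write $X$ for
$\Id\act X$. Permutations act on them by $\pi'\act(\pi\act X)=(\pi'\pi)\act X$. A substitution $\mu$
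replaces $\pi\act X$ by $\pi\act(X\mu)$ without renaming any binder, so that
$(\pi\act e)\mu=\pi\act(e\mu)$. A ground substitution $\mu$ \emph{satisfies} a constraint $C$ if
$C\mu$ is valid. From now on the structural rules may be applied to expressions with variables.

\begin{lemma}\label{lem:structural}
Let $C$ be a constraint whose expressions (both sides, for an equation) are rigid. A ground
substitution $\mu$ satisfies $C$ iff $C$ is the conclusion of an instance of a structural rule whose
premises are satisfied by $\mu$.
\end{lemma}
\begin{proof}
Applying $\mu$ keeps the root symbol and the binders of a rigid expression, and it commutes with
permutations. So the rule instances with conclusion $C\mu$ are obtained by applying $\mu$ to those
with conclusion $C$.
\end{proof}

\begin{definition}[following \cite{SKLVK22}]\label{def:unifier}
A \emph{unification problem} $P$ is a finite nonempty set of constraints. A \emph{solution} is a
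ground substitution that satisfies them all.

Consider a triple $(\sigma,\nabla,\FIX)$ of a substitution $\sigma$, stored as a sequence of single
assignments, a set $\nabla$ of constraints $a\fr X$, and a set $\FIX$ of fixpoint equations
$X\doteq\pi\act X$ for variables not assigned by $\sigma$. Call a ground substitution $\rho$
\emph{admissible} if it satisfies $\nabla\sigma\cup\FIX$. The triple is a \emph{unifier} of $P$ if an
admissible $\rho$ exists, and $\sigma\rho$ solves $P$ for every admissible $\rho$. It \emph{covers}
$\mu$ if there is an admissible $\rho$ with $X\mu\sim X\sigma\rho$ for all variables $X$ of $P$.
A set of unifiers is \emph{complete} if each solution is covered by one of them.
\end{definition}

Fix a problem $P$. Let $S\ge2$ be its number of symbol occurrences, including the atoms in
permutations. We use the following notation.
\begin{itemize}\itemsep0pt
\item $A$ is the set of atoms in $P$, and $\Sigma$ is the group of all $\pi$ with
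  $\dom(\pi)\subseteq A$.
\item $\ell=\lceil S\log S\rceil$. Thus $|A|\le\ell$ and $\log|\Sigma|\le\ell$.
\item $T$ consists of the variables and the rigid subexpressions of $P$. Thus $|T|\le S$.
\end{itemize}
A constraint is \emph{local} if it has the form $\alpha\act s\doteq\beta\act t$ or
$a\fr\alpha\act s$, with $s,t\in T$, $\alpha,\beta\in\Sigma$ and $a\in A$. The members of $P$ are
local. If the conclusion of a structural rule is local, so are its premises: they concern arguments,
and the rules introduce only binders and permutations of binders.

\begin{definition}\label{def:solved}
A \emph{solved form} is given by an ordering of the variables of $P$ and a set $U=\bigcup_X U_X$ of
local constraints, where each $U_X$ consists of either
\begin{itemize}\itemsep0pt
\item[(a)] one equation $X\doteq e$ such that all variables of $e$ precede $X$, or
\item[(b)] any number of constraints $a\fr X$ and at most $\ell$ equations $X\doteq\pi\act X$.
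\end{itemize}
We read $U$ as a triple $(\sigma,\nabla,\FIX)$. The equations of type (a) are the assignments, so
that $X\sigma=e\sigma$ in case (a) and $X\sigma=X$ in case (b). The constraints of type (b) form
$\nabla$ and $\FIX$.
\end{definition}

\begin{lemma}\label{lem:solved}
A solved form $U$ covers each of its solutions. If each of them solves $P$, then $U$ is a unifier
of $P$.
\end{lemma}
\begin{proof}
Note that $\nabla\sigma=\nabla$. A solution $\mu$ of $U$ is therefore admissible, and
$X\mu\sim X\sigma\mu$ follows by induction along the ordering: in case (a),
$X\mu\sim e\mu\sim e\sigma\mu=X\sigma\mu$. For the second claim, mapping all variables to an atom
outside $A$ is admissible. For every admissible $\rho$, the substitution $\sigma\rho$ solves $U$,
and hence $P$.
\end{proof}

\subsection{Rules of the algorithm \alg}

We add the two rules of Fig.~\ref{fig:extra}. Rule (Chain) joins permuted copies of known equations,
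each read in either direction. For $k=0$ it is reflexivity.

\begin{figure}[ht]
\small
\begin{align*}
&\text{(Chain)}~~\frac{s_1\doteq t_1\quad\cdots\quad s_k\doteq t_k}{u_0\doteq u_k}
&&\begin{array}{@{}l}
\text{if $0\le k\le2\ell+2$ and, for $i=1,\dots,k$,}\\
\text{$\{u_{i-1},u_i\}=\{\pi_i\act s_i,\pi_i\act t_i\}$ with $\pi_i\in\Sigma$}
\end{array}\\[2mm]
&\text{(Fresh)}~~\frac{s\doteq\pi\act t\qquad a\fr t}{\pi(a)\fr s}
&&\text{if $\pi\in\Sigma$}
\end{align*}
\caption{Further rules of \alg}\label{fig:extra}
\end{figure}

A \emph{derivation of $P$ from $U$} is a sequence of applications of the rules in
Figs.~\ref{fig:structural} and~\ref{fig:extra} to local constraints. Each premise must belong to $U$
or be an earlier conclusion, and each member of $P$ must belong to $U$ or be a conclusion.
A conclusion may be used any number of times. An application is written down together with the data
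$\tau,\pi,\pi_i,u_i$ in its side condition.

\begin{definition}
On input $P$, the algorithm \alg{} guesses a solved form $U$ and a sequence of at most $6\ell S^2$
rule applications. It outputs $U$ if the sequence is a derivation of $P$ from $U$, and fails
otherwise. The \emph{collecting version} tries all guesses and returns the set of outputs.
\end{definition}

\section{Soundness, completeness, and complexity of \alg}\label{sec:main}

\subsection{NP-hardness of nominal letrec unification and matching}

A \emph{matching problem} is a set of equations with ground right-hand sides.

\begin{theorem}\label{thm:hard}
Nominal letrec matching, and therefore unification, is NP-hard. If the signature has a binary
symbol, this holds for one equation between two letrec-expressions with letrec-free arguments.
\end{theorem}
\begin{proof}
We reduce from the NP-complete problem of deciding whether a directed graph has a Hamiltonian cycle
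\cite{Karp72}. Let the graph have vertices $v_1,\dots,v_n$, regarded as atoms, and arcs
$(p_1,q_1),\dots,(p_m,q_m)$. We may assume $m\ge n\ge2$. Take further atoms $c_0,\dots,c_{n+m}$ and
abbreviate $\letrec{c_1.e_1;\dots;c_{n+m}.e_{n+m}}{c_0}$ by $\langle e_1,\dots,e_{n+m}\rangle$.
With $f$ binary, consider
\begin{multline*}
\langle X_1,\dots,X_n,\ (f~X_1~X_2),\dots,(f~X_n~X_1),\ Z_1,\dots,Z_{m-n}\rangle\\
\doteq\langle v_1,\dots,v_n,\ (f~p_1~q_1),\dots,(f~p_m~q_m)\rangle .
\end{multline*}
Here rule (5) has no freshness premises, and $\pi$ leaves the arguments on the right unchanged.
So a substitution is a solution iff it makes the two lists equal up to order and $\sim$.

A Hamiltonian cycle gives a solution in which the $Z_j$ take the unused arcs. Conversely, in a
solution each entry $(f~X_i~X_{i+1})$, with indices modulo $n$, is paired with an arc. So the values
of the $X_i$ are vertices and form a closed walk. The entries $X_1,\dots,X_n$ are then paired with
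the $n$ distinct vertices, and the walk is a Hamiltonian cycle.

If there is no binary symbol, use $\letrec{d.s}{t}$ for $(f~s~t)$, where $d$ is a new atom.
\end{proof}

\subsection{Properties of the algorithm \alg}\label{sec:properties}

\begin{theorem}\label{thm:time}
\alg{} runs in nondeterministic polynomial time and uses $O(S^3\log S)$ rule applications. Each
output has $O(S^3\log^2S)$ bits, and the collecting version returns at most $2^{O(S^3\log^2S)}$
outputs.
\end{theorem}
\begin{proof}
Number the names in $P$, and store an element of $\Sigma$ as a table of $O(\ell)$ bits. A local
constraint then takes $O(S\ell)$ bits. So the guess has polynomial size, and it is checked by
applying permutations and comparing expressions syntactically. Each $U_X$ takes $O(\ell^2)$ bits,
hence $U$ takes $O(S\ell^2)$ bits. This also bounds the number of outputs.
\end{proof}

\begin{theorem}\label{thm:complete}
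\alg{} is sound and complete: each output is a unifier of $P$, and each solution of $P$ is covered
by an output.
\end{theorem}
\begin{proof}
A ground substitution that satisfies the premises of a rule satisfies its conclusion. For the
structural rules this is Lemma~\ref{lem:structural}, and for (Chain) and (Fresh) it follows from the
properties of $\sim$ in Section~\ref{sec:ground}. Soundness now follows from Lemma~\ref{lem:solved}.

For completeness, let $\mu$ solve $P$. By Lemma~\ref{lem:solved}, it suffices to find a solved form
$U$ satisfied by $\mu$ and a derivation of $P$ from $U$ with at most $6\ell S^2$ applications.

Call a constraint \emph{true} if it is local and satisfied by $\mu$. The \emph{weight} of an
expression $e$ is the number of nodes of $e\mu$. Permutations preserve weight, and a rigid
expression is heavier than its arguments and its variables. The two sides of a true equation have
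equal weight, so we can speak of the weight of a true constraint. List $T$ by increasing weight,
placing rigid expressions before variables of the same weight.

\medskip\noindent
\emph{Step 1: the solved form.}
For $s,t\in T$ write $s\approx t$ if $s\doteq\pi\act t$ is true for some $\pi\in\Sigma$. This is an
equivalence relation. Let the \emph{representative} $r_t$ be the first member of the class of $t$ in
the list. For each $t\in T$ we choose a set $B_t$ of true constraints.
\begin{itemize}
\item If $t\ne r_t$, then $B_t$ consists of one true equation $t\doteq\pi_t\act r_t$ with
  $\pi_t\in\Sigma$.
\item If $t=r_t$, put $\pi_t=\Id$. Apply Lemma~\ref{lem:cube} to the group
  $G_t=\{g\in\Sigma\mid t\mu\sim g\act(t\mu)\}$ to obtain $K_t$. Then $B_t$ consists of the
  equations $t\doteq g\act t$ for $g\in K_t$ and of all true constraints $a\fr t$.
\end{itemize}
Let $U$ be the union of the sets $U_X=B_X$ for the variables $X$, ordered as in the list. It is
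satisfied by $\mu$, and it is a solved form. Indeed, if $X=r_X$, then $B_X$ is of type (b).
Otherwise $r_X$ is an earlier variable, or a rigid expression whose variables are lighter than $X$,
and so $B_X$ is of type (a).

\medskip\noindent
\emph{Step 2: every true constraint follows by at most two rule applications from the sets $B_t$
with $t$ of the same weight.}
Let $\alpha\act s\doteq\beta\act t$ be true, where $s,t\in T$ and $\alpha,\beta\in\Sigma$. Then $s$
and $t$ have the same representative $r$. Put $\gamma=\alpha\pi_s$ and $\delta=\beta\pi_t$. The
equation $\gamma\act r\doteq\delta\act r$ is true, so $\gamma^{-1}\delta\in G_r$. Write
$\gamma^{-1}\delta=h_1\cdots h_k$ with $k\le2\ell$ and $h_i\in K_r\cup K_r^{-1}$, and consider the
sequence
\[
\alpha\act s,\quad \gamma\act r,\quad \gamma h_1\act r,\quad\dots,\quad
\gamma h_1\cdots h_k\act r=\delta\act r,\quad \beta\act t .
\]
Drop the first entry if $s=r$, and the last if $t=r$. Any two neighbours are the two sides of a
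permuted copy of an equation in $B_s$, $B_r$ or $B_t$. Thus one application of (Chain) gives
$\alpha\act s\doteq\beta\act t$.

Now let $a\fr\alpha\act s$ be true, and put $r=r_s$ and $\gamma=\alpha\pi_s$. Rule (Chain) gives
$\alpha\act s\doteq\gamma\act r$. The constraint $\gamma^{-1}(a)\fr r$ is true, so it lies in $B_r$,
and (Fresh) gives $a\fr\alpha\act s$.

\medskip\noindent
\emph{Step 3: the derivation.}
We derive the sets $B_t$ in the order of the list. If $t$ is a variable, then $B_t\subseteq U$.
If $t$ is rigid, so is $r_t$, because it has the same weight and does not come later. By
Lemma~\ref{lem:structural}, each member of $B_t$ is then the conclusion of a structural rule with
true premises. These premises are lighter than $t$, so Step~2 derives them from sets that are already
available. At the end, Step~2 derives the members of $P$, which are all true.

It remains to count. We have $|B_t|\le2\ell$. If $t$ is rigid with $d_t$ arguments, a structural
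rule for a member of $B_t$ has at most $d_tS$ premises. Since $\sum_t d_t\le S$ and $|P|\le S$, the
number of applications is at most
\[
\sum_{t\in T\text{ rigid}}2\ell\,(1+2d_tS)+2S\;\le\;2\ell S+4\ell S^2+2S\;\le\;6\ell S^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:np}
Solvability of nominal letrec unification problems is NP-complete.
\end{theorem}
\begin{proof}
A problem with a unifier has a solution. By Theorem~\ref{thm:complete}, $P$ is therefore solvable
iff some run of \alg{} succeeds. Now apply Theorems~\ref{thm:time} and~\ref{thm:hard}.
\end{proof}

\section{Nominal matching with letrec}\label{sec:matching}

For matching problems the same construction yields plain substitutions.

\begin{theorem}\label{thm:match}
Solvability of nominal letrec matching problems is NP-complete. For such a problem, the outputs of
\alg{} that assign every variable already form a complete set. Each of them is a ground substitution
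whose values have at most $S$ nodes.
\end{theorem}
\begin{proof}
The first claim follows from Theorems~\ref{thm:hard} and~\ref{thm:np}. Let $\mu$ be a solution, and
use the notation of the proof of Theorem~\ref{thm:complete}. Descending from the input equations with
Lemma~\ref{lem:structural}, we find that each subexpression of a left-hand side is the left side of a
true equation with a ground right side. So the class of every variable has a rigid member, no variable
is a representative, and the solved form of Step~1 assigns every variable. For any output with this
property, $\nabla$ and $\FIX$ are empty and $\sigma$ is a ground solution. Hence no $X\sigma$ has more
nodes than the largest right-hand side.
\end{proof}

\section{Conclusion and future research}\label{sec:conclusion}

Every solution of a nominal letrec unification problem satisfies a small solved form from which the
problem has a short derivation. This one fact gives both membership in NP and complete sets of
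polynomial-size unifiers. In \cite[Secs.~9 and~10]{SKLVK22}, membership in NP for unification with
atom variables and for matching with environment variables is reduced to the case treated here by
an initial guess. Those reductions can use Theorem~\ref{thm:np} unchanged. We have not re-examined
the particular rule systems and strategies of that paper, or its results on garbage-free expressions.

\alg{} is designed for the proof. It guesses much more than the algorithm of \cite{SKLVK22}, which
branches only when it decomposes a letrec, and its complete sets may contain many redundant unifiers.
That algorithm remains the natural basis for an implementation. A question for future work is whether
short derivations also exist when environment variables occur on both sides of an equation.

\end{document}
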